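# Sharp Convergence Conditions of Gradient-based Learning for Stochastic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Hu and Spanos proposed a gradient-based learning (GB-L) method for the finite-horizon Markov decision processes (MDPs) of building climate control. They stated that it reaches an optimal policy from any initial policy once its gradients are accurate enough. For general MDPs we show that this fails, even with exact gradients and a uniform initial policy, and that it can be repaired by rescaling the rows of the initial policy table. *First*, we give an explicit condition on that table under which the unchanged iteration converges geometrically to an optimal policy on every MDP, from a single initial state and with no exploration assumption. The total error over all iterations obeys a bound independent of the transition probabilities and action gaps. *Second*, we prove that the condition is sharp and that the bound is the exact worst case for small steps. With $S$ states per stage and $A$ equally likely actions, the learning rates of successive stages must differ by a critical factor asymptotic to $S\ln A/\ln\frac{A}{A-1}$. *Third*, we remove the accuracy requirement: one sample path per iteration and constant steps give geometric convergence with any prescribed confidence.

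## Nomenclature

| Symbol | Meaning |
|---|---|
| $t$, $k$ | Stage and iteration indices |
| $C$ | Strict upper bound on the cost of a path |
| $\sigma(s,a)$, $p(a\mid s)$ | Policy table and its normalization |
| $m(s)$ | Scale of state $s$: its squared initial row sum |
| $\pi(s)$ | Probability of visiting $s$ |
| $1-\beta(s)$ | Lower bound on the initial probability of an optimal action |
| $\Delta$ | Smallest positive action gap |
| $R_t$ | Bound on the cumulative error from stage $t$ onward |

## I. Introduction

The daily operation of a heating, ventilation and air-conditioning (HVAC) system under random weather and occupancy is naturally a finite-horizon MDP. Yang, Hu and Spanos [1] solve it by GB-L, which improves a randomized policy along simulated performance gradients. Their Theorem 1 asserts convergence to an optimal policy, with no rate and no quantified sample size.

The difficulty is that GB-L learns at a state in proportion to how often it visits that state. An optimal action may look poor because the decisions after it are still poor. Its probability then falls, which slows the learning that would correct this. This paper determines how much of this feedback GB-L can survive.

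### A. Literature

Global rates for unpreconditioned policy gradient methods usually assume that the relevant states keep being visited [2]. Without this, suboptimal local minima exist [3].

The updates closest to GB-L come from the quadratic escort and Hadamard parameterizations [4], [5]. The Hadamard update agrees with GB-L to first order in the step size. Liu, Chen and Wei [5] prove its linear convergence in discounted MDPs when every state has positive initial probability. Their constants involve an infimum along the iterates, and they record convergence without that assumption as open.

For finite horizons, Klein, Weissmann and Döring [6] analyze softmax gradients under coverage conditions. Hu, Yu and Xia [7] prove linear convergence of exact projected gradients when every policy visits every state with probability bounded below. Recent sample-based rates [8] assume gradient domination. Robertson et al. [9] prove that softmax REINFORCE converges almost surely in finite-horizon MDPs at any constant learning rate. That theorem is asymptotic, and constant-step softmax has error at least of order $1/k$ even with exact gradients [10]. Huang et al. [11] show that softmax gradients can nearly extinguish an optimal action already in one-stage problems.

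Natural gradients cancel the visit probability and have polynomial bounds, given exact action values or a generative model [2], [12]. Optimistic planning also has polynomial bounds [13]. Our subject is the plain on-policy iteration, which stores only the policy.

Several ideas below have predecessors. GB-L is a discrete replicator dynamic, and such dynamics can miss backward induction in games [14]. Hierarchical learning automata [15] let deeper levels learn faster by dividing their steps by the current upstream probabilities, and [6] trains the stages backward one at a time. Our sampled update is linear reward-inaction [16] with the likelihood-ratio estimator [17]. The proofs use the logarithmic potential of multiplicative updates [18] and exponential supermartingales [19].

### B. Our Contributions

We keep the step size of [1] and choose only the row sums of the initial table.

- Theorem 1 gives convergence of the policy, a bound on the cumulative error and a geometric rate, all without coverage.
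- Theorem 2 gives a matching lower bound, and failure beyond the threshold.
- Theorem 3 shows that the same threshold governs learning from a single sample path per iteration.

To our knowledge, neither the threshold nor the exact worst-case error was known for this family of updates. Nor do we know an earlier geometric rate for it without coverage, with exact or sampled gradients.

Section II sets up the problem, Section III states the theorems, and Section IV turns them into initialization rules. Proofs are in the appendices.

## II. The Problem

### A. MDP Formulation

Stage $t\in\{0,\dots,T-1\}$ has a finite state set $\mathcal S_t$. These sets are disjoint, and $\mathcal S_0=\{s_0\}$. Each state has finitely many actions, with costs $r(s,a)\ge0$ and transition probabilities $P(s'\mid s,a)$ to the next stage. A state with one action is *idle*, and the others are *decision states*. The objective is

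$$
\min_p\ J(p)=\mathbb E^p\Big[\sum_{t=0}^{T-1}r(s_t,a_t)\Big]. \tag{1}
$$

Fix $C$ strictly larger than the total cost of every path, from every starting state.

### B. Relation to HVAC Control

In [1], a state lists the discretized temperatures, humidities and occupancy, and an action lists the air flows and set-points. The stage cost is the electricity bill plus a penalty for violated constraints. Optimality here refers to that penalized cost. The convergence argument in [1] uses no further feature of the building, so we work with an arbitrary MDP of the form (1).

## III. Gradient-based Learning

### A. Notations

A table $\sigma\ge0$ with row sums $\Sigma(s)=\sum_a\sigma(s,a)>0$ defines the policy $p(a\mid s)=\sigma(s,a)/\Sigma(s)$. Its visit probabilities are $\pi(s)$. Its expected costs-to-go, including the current cost, are $V(s)$ and $Q(s,a)$. A superscript $k$ marks the iteration, and a star marks optimal values. An action is *optimal* if $Q^*(s,a)=V^*(s)$, and a policy is optimal if $J=J^*$.

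### B. GB-L

The performance gradient is

$$
\frac{\partial J}{\partial\sigma(s,a)}=\frac{\pi(s)}{\Sigma(s)}\big(Q(s,a)-V(s)\big). \tag{2}
$$

GB-L subtracts (2) with the step size $\sigma(s,a)/\Sigma(s)$. This preserves the row sums. With the *scale* $m(s)=\Sigma^0(s)^2$, the iteration is therefore

$$
p^{k+1}(a\mid s)=p^k(a\mid s)\Big[1+\frac{\pi^k(s)}{m(s)}\big(V^k(s)-Q^k(s,a)\big)\Big]. \tag{3}
$$

Thus $1/m(s)$ is a constant learning rate. Let $\underline m$ and $\overline m$ be the smallest and largest scales of decision states. We assume $\underline m\ge C$, which keeps positive entries positive.

Zero entries of (3) stay zero, so no result can hold for literally every initial policy. We delete the actions with zero initial probability and measure optimality in the remaining MDP. Nothing is deleted if $p^0$ has full support.

The proof in [1] sets every row sum to one. This choice can cause failure.

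**Example 1.** Let $T=2$ and $m\equiv C=1$. At $s_0$, *stop* costs $1/8$ and leads to a cost-free idle state. *Go* is free and leads to a state with eight actions, of which one is free and seven cost $1/2$. Thus $J^*=0$. Start from the uniform policy.

Let $x_k=1-b_k$ be the probability of *go*, let $y_k$ be that of the free second action, and put $u_k=x_k(1-y_k)/2$. Then (3) reads

$$
y_{k+1}=y_k(1+u_k),\qquad b_{k+1}=b_k(1+u_k-x_k/8).
$$

If $y_k\le1/2$, then $u_k-x_k/8\ge u_k/2\ge x_k/8$, so $b_{k+1}^2/y_{k+1}\ge b_k^2/y_k$. Since $b_0^2/y_0=2$, induction gives $y_k\le b_k^2/2\le1/2$ for all $k$. Hence $1\ge b_{k+1}\ge b_k(1+x_k/8)$ for all $k$. It follows that $x_k\to0$ and $J^k\to1/8$.

To state the repair, let $\mathcal D$ be a set of states containing $s_0$, and let $\beta:\mathcal D\to[0,1)$. Call $(\mathcal D,\beta)$ *admissible* if, at each $s\in\mathcal D$, every optimal action has initial probability at least $1-\beta(s)$ and leads only to states in $\mathcal D$. Taking all states and $\beta(s)=1-\min_a p^0(a\mid s)$ is admissible for every MDP, and needs no knowledge of the model.

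For a decision state define

$$
f_s(U)=m(s)\ln\frac{1}{1-\beta(s)e^{U/m(s)}},\qquad U\ge0, \tag{4}
$$

with value $\infty$ when the denominator is not positive. For an idle state put $f_s\equiv0$. Let $\mathcal D_t=\mathcal D\cap\mathcal S_t$. For $\kappa\ge1$, define $R_t=R_t(\kappa,\beta)\in[0,\infty]$ by $R_T=0$ and

$$
R_t=R_{t+1}+\kappa\max_{s\in\mathcal D_t}\Big\{f_s(R_{t+1})+\sum_{s'\in\mathcal D_t\setminus\{s\}}f_{s'}(0)\Big\}. \tag{5}
$$

By backward induction, $R_t$ is nondecreasing and continuous in $(\kappa,\beta)$ as a map into $[0,\infty]$. For fixed $\kappa$, multiplying all scales by $\lambda$ multiplies $R_t$ by $\lambda$.

When $R_0<\infty$, we use three more quantities.

- For a decision state $s\in\mathcal D_t$, let $\underline p(s)=1-\beta(s)e^{R_{t+1}/m(s)}>0$. For an idle state let $\underline p(s)=1$.
- Let $q>0$ be the minimum of $\prod_{t<T}\underline p(s_t)\prod_{t<T-1}P(s_{t+1}\mid s_t,a_t)$ over the possible paths from $s_0$ that use only optimal actions.
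- Let $\Delta$ be the smallest positive value of $Q^*(s,a)-V^*(s)$ with $s\in\mathcal D$, or $C$ if there is none.

**Theorem 1.** *Let $(\mathcal D,\beta)$ be admissible, let $\kappa=1+C/\underline m$, and suppose $R_0(\kappa,\beta)<\infty$. Then the policies (3) converge to an optimal policy. Every optimal action at $s\in\mathcal D$ keeps probability at least $\underline p(s)$, and*

$$
\sum_{k=0}^\infty(J^k-J^*)\le R_0(\kappa,\beta). \tag{6}
$$

*Moreover, for every $k\ge0$,*

$$
J^k-J^*\le\min\Big\{\frac{R_0(\kappa,\beta)}{k+1},\ CT\,e^{-k\Delta q/\overline m}\Big\}. \tag{7}
$$

Appendix A contains the proof.

**Remark 1.** The hypothesis can be met for every $p^0$ without changing $p^0$. Take $\kappa=2$ in (5), work backward, and choose $m(s)\ge C$ with $\beta(s)e^{R_{t+1}/m(s)}<1$. With the model-free admissible pair, this one table works for all transition laws and all costs with path totals below $C$.

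Recursion (5) is also necessary. Fix nonempty sets $\mathcal D_t$ of decision states and an initial table on them. Mark one action $a^*(s)$ at each, and put $\beta(s)=1-p^0(a^*(s)\mid s)$. Add one idle state at each stage $t\ge1$, which does not affect (5). Let $\mathcal M(C)$ be the class of MDPs on these states whose path costs are below $C$ and whose only optimal actions at decision states are the marked ones.

**Theorem 2.** *For every $C\in(0,\underline m]$,*

$$
R_0(1,\beta)\ \le\ \sup_{\mathcal M(C)}\sum_{k=0}^\infty(J^k-J^*)\ \le\ R_0(1+C/\underline m,\beta). \tag{8}
$$

*The left side is finite if and only if*

$$
R_1(1,\beta)<m(s_0)\ln\frac1{\beta(s_0)}. \tag{9}
$$

*If (9) is strictly reversed, then on some MDP in $\mathcal M(C)$ the probability of the only optimal action at $s_0$ tends to zero.*

Appendix B contains the proof.

**Remark 2.** Condition (9) depends on the scales only through their ratios. Multiply all scales by $\lambda\to\infty$. By (8) and continuity, the worst-case cumulative error divided by $\lambda$ tends to exactly $R_0(1,\beta)$. Small steps therefore give a uniformly bounded cumulative error if and only if (9) holds. When (9) is strictly reversed, no common reduction of the steps restores convergence on the class.

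### C. Computation Reduction

The experiments in [1] use thousands of sample paths per iteration. We now allow any number $N_k\ge1$, together with a damping factor $\alpha_k\in(0,1]$. Both sequences are deterministic.

Draw $N_k$ independent paths $\omega$ under $p^k$, and put $Y_t^\omega=C-\sum_{j\ge t}r(s_j^\omega,a_j^\omega)\in(0,C]$. For a decision state $s\in\mathcal S_t$, set

$$
p^{k+1}(a\mid s)=p^k(a\mid s)+\frac{\alpha_k}{m(s)N_k}\sum_{\omega:\,s_t^\omega=s}Y_t^\omega\big(\mathbf 1\{a_t^\omega=a\}-p^k(a\mid s)\big). \tag{10}
$$

The new row is a convex combination of the old row and point masses. Its mean increment is $\alpha_k$ times the increment in (3).

Update (10) uses the same counts and returns as Algorithm 1 of [1], but it is not the same estimator. It replaces $\pi(s)p(a\mid s)$ by the observed frequency of $(s,a)$ and shifts returns by $C$. It therefore needs no values for unvisited pairs, which [1] leaves unspecified.

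> **Algorithm 1: GB-L with a scaled initial table**
> 1. Choose $p^0$, and choose the scales backward so that $\widehat R$ in Theorem 3 is finite.
> 2. At iteration $k$, simulate $N_k$ paths from $s_0$ under $p^k$.
> 3. Update the visited rows by (10), and return to Step 2.

**Theorem 3.** *Let $(\mathcal D,\beta)$ be admissible and $\kappa=1+C/\underline m$. In (i) and (ii), suppose that for some $\epsilon\in(0,1)$ and $\zeta>0$,*

$$
\widehat R:=R_0\Big(\frac{\kappa}{1-\epsilon},\ \beta+\zeta\Big)<\infty .
$$

*Sums over $s$ run over the decision states of $\mathcal D$.*

*(i) Let $\alpha_k=1$ and $N_k=N\ge1$. On an event $\Omega$ of probability at least $1-\sum_s e^{-\epsilon\zeta N\Delta m(s)/C^2}$, we have $\sum_k(J^k-J^*)\le\widehat R$, the policies converge to an optimal policy, and $J^k-J^*\to0$ geometrically. If the optimal actions in $\mathcal D$ are unique, then also*

$$
\mathbb E\big[(J^k-J^*)\mathbf 1_\Omega\big]\le C|\mathcal D|\,e^{-k\Delta\hat q/\overline m}, \tag{11}
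$$

*where $\hat q$ is $q$ computed with the parameters of $\widehat R$.*

*(ii) Let $\sum_k\alpha_k=\infty$ and $\nu=\sum_k\alpha_k^2/N_k<\infty$. With probability at least $1-\sum_s e^{-2\zeta^2m(s)^2/(C^2\nu)}$, we have $\sum_k\alpha_k(J^k-J^*)\le\widehat R$, and the policies converge to an optimal policy.*

*(iii) In the setting of Theorem 2, let (9) be strictly reversed. There are an MDP in $\mathcal M(C)$ and a constant $c_0$ such that, whenever $\sum_k\alpha_k=\infty$,*

$$
\Pr(J^k\to J^*)\le c_0\sup_k\frac{\alpha_k}{N_k}.
$$

Appendix C contains the proof.

**Remark 3.** Under (9), continuity makes $\widehat R$ finite for small $\epsilon,\zeta$ once all scales are multiplied by a large $\lambda$. The failure probability in (i) is then exponentially small in $\lambda$, even for $N=1$. The confidence in (ii) does not depend on $\Delta$. By (iii), on the other side of the threshold, more accurate gradients drive the probability of success to zero.

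**Remark 4.** Given a budget of $K$ single paths, multiply scales with $\widehat R<\infty$ by $\sqrt K$. This does not decrease $\hat q$. With unique optimal actions, (i) gives $\mathbb E[J^K-J^*]\le2C|\mathcal D|e^{-c\sqrt K}$ for some $c>0$ independent of $K$. No knowledge of $\Delta$ is needed.

## IV. Applications

We evaluate the guarantees in three situations. Appendix D contains the proofs.

### A. An Uninformed Initial Policy

Suppose that all initial action probabilities are at least $1/A$, where $A\ge2$, and that each $\mathcal D_t$ has at most $S\ge1$ decision states. Take $\beta\equiv1-1/A$ and put

$$
h=S\ln A,\qquad H=h+\ln(1+h),\qquad \ell=\ln\frac A{A-1}.
$$

**Corollary 1.** *Give stage $t$ the scale $\underline m\rho^{T-1-t}$, with $\rho\ge1$.*

*(i) If*

$$
\rho\ge1+\kappa\Big(1+\frac1h\Big)\frac H\ell, \tag{12}
$$

*then $R_0(\kappa,\beta)\le\underline m\rho^{T-1}(\ell+\kappa H)$ and $\underline p(s)\ge1/(A(1+h))$.*

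*(ii) Let $T\ge2$, let each stage $t\ge1$ have $S$ decision states, and let $p^0$ be uniform on $A$ actions. If $\rho<h/\ell$, GB-L fails on some MDP in $\mathcal M(C)$. Moreover, any scales $m(s)\ge C$, geometric or not, that give convergence to optimality throughout $\mathcal M(C)$ have worst-case cumulative error at least $C(\ln A)(h/\ell)^{T-1}$.*

As $h\to\infty$ and $C/\underline m\to0$, the right side of (12) is $(1+o(1))h/\ell$, uniformly in $T$. The critical ratio is therefore asymptotic to $h/\ell$, which lies between $S(A-1)\ln A$ and $SA\ln A$.

Only states reachable by optimal actions need to be counted in $S$. With deterministic transitions and unique optimal actions, $S=1$ suffices however large the state space is.

For one sample path per iteration, take $\epsilon=1/2$ and $\zeta=1/(2A)$, and use (12) with $2A$ in place of $A$ and $\kappa=4$. Theorem 3(i) then holds with probability at least $1-\delta$ as soon as

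$$
\underline m\ge\max\Big\{C,\ \frac{4AC^2}{\Delta}\ln\frac{ST}\delta\Big\}.
$$

### B. A Good Initial Policy

Starting from a policy informed by engineering experience is recommended in [1]. The next result says how good it must be when all row sums are equal.

**Corollary 2.** *Let all scales equal $m$, and let $B$ be the sum of $\beta(s)$ over the decision states of $\mathcal D$. If $\kappa B<1$, then $R_0(\kappa,\beta)\le m\ln\frac1{1-\kappa B}$. Conversely, in the setting of Theorem 2 with one decision state per stage, GB-L fails on some MDP whenever $B>1$.*

### C. Unavoidable States

Under the coverage assumption of [7], the ratios of the scales do not affect convergence.

**Proposition 1.** *Suppose every policy visits every state with probability at least $\mu>0$, and $\underline m\ge2C$. Define $h$ as in Section IV-A, with $\mathcal D$ the set of all states. Then (3) converges to an optimal policy, and $\sum_k(J^k-J^*)\le3\overline mh(3/\mu)^{T-1}$.*

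## V. Conclusion

Whether GB-L can be trusted on every MDP is decided by recursion (5). On one side of the threshold it converges geometrically, with high probability even from one sample path per iteration. On the other side, exact gradients do not prevent failure.

The results have limits. For an uninformed initial policy the constants are exponential in $T$, which Corollary 1 shows to be unavoidable for this iteration. The sampled guarantees hold with any prescribed confidence, and we do not claim probability one. At equality in (9) the worst-case cumulative error is infinite, but we have not decided convergence itself. Finally, our counterexamples are abstract MDPs and do not dispute the simulations in [1].

## Appendix A: Proof of Theorem 1

Put $e^k(s)=V^k(s)-V^*(s)\ge0$, with $e^k=0$ after the last stage. The Bellman equations give

$$
Q^k(s,a)-V^*(s)=\big[Q^*(s,a)-V^*(s)\big]+\sum_{s'}P(s'\mid s,a)e^k(s'). \tag{13}
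$$

Hence $\sum_{s\in\mathcal S_t}\pi^k(s)e^k(s)$ is nonincreasing in $t$, and it equals $J^k-J^*$ at $t=0$. Since $|V^k-Q^k|\le e^k+(Q^k-V^*)$,

$$
\pi^k(s)\sum_ap^k(a\mid s)\,|V^k(s)-Q^k(s,a)|\le2\pi^k(s)e^k(s)\le2(J^k-J^*). \tag{14}
$$

Unrolling (13) up to the first nonoptimal action gives

$$
J^k-J^*\le C\,\Pr\{\text{a path under }p^k\text{ uses a nonoptimal action}\}. \tag{15}
$$

Fix a state $s$ and a nonempty set $\mathcal G$ of its optimal actions. Unless stated otherwise, $\mathcal G$ contains all of them. Let $x_k=p^k(\mathcal G\mid s)$ and $b_k=1-x_k$. Split $\pi^k(s)e^k(s)=u_k+w_k\le C$, where

$$
u_k=\pi^k(s)\sum_{a\in\mathcal G}p^k(a\mid s)\big(Q^k(s,a)-V^*(s)\big)
$$

and $w_k$ is the same sum over $a\notin\mathcal G$. Both are nonnegative. By (13), $u_k$ is error inherited from later stages. Summing (3) over $\mathcal G$, with $m=m(s)$, gives

$$
x_{k+1}=x_k+\frac{x_kw_k-b_ku_k}{m}. \tag{16}
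$$

The first lemma includes a perturbation $n_k$ for use in Appendix C.

**Lemma 1.** *Let $x_k\in[0,1]$ and $u_k,w_k\ge0$ satisfy $u_k+w_k\le C$ and*

$$
x_{k+1}=x_k+\frac{x_kw_k-(1-x_k)u_k}{m}+n_k .
$$

*Put $\Phi_k=\prod_{j<k}(1+(u_j+w_j)/m)$. Fix $K$ and $\beta\ge0$, let $U=\sum_{k<K}u_k$, and suppose*

$$
x_0+\sum_{k<K}\frac{n_k}{\Phi_{k+1}}\ge1-\beta,\qquad \beta e^{U/m}<1.
$$

*Then*

$$
x_K\ge1-\beta e^{U/m},\qquad \sum_{k<K}w_k\le(m+C)\ln\frac1{1-\beta e^{U/m}} .
$$

*Proof.* Let $\Gamma_k=\prod_{j<k}(1+u_j/m)\le\Phi_k$. Dividing the recursion by $\Phi_{k+1}$ gives

$$
\frac{x_{k+1}}{\Phi_{k+1}}=\frac{x_k}{\Phi_k}-\frac{u_k}{m\Phi_{k+1}}+\frac{n_k}{\Phi_{k+1}}.
$$

Also

$$
\frac{u_k}{m\Phi_{k+1}}\le\frac{u_k}{m\Gamma_{k+1}}=\frac1{\Gamma_k}-\frac1{\Gamma_{k+1}}.
$$

Summing yields $x_K/\Phi_K\ge1/\Gamma_K-\beta$. Since $\Gamma_K\le e^{U/m}$,

$$
x_K\cdot\frac{\Gamma_K}{\Phi_K}\ge1-\beta e^{U/m}.
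$$

Both factors on the left lie in $[0,1]$, so each is at least the right side. The second claim now follows from

$$
\ln\frac{\Phi_K}{\Gamma_K}=\sum_{k<K}\ln\frac{m+u_k+w_k}{m+u_k}\ge\sum_{k<K}\frac{w_k}{m+C}.\qquad\blacksquare
$$

**Lemma 2.** *For any sequence of policies, weights $\alpha_k\ge0$ and finite $K$, put $U(s)=\sum_{k<K}\alpha_ku_k(s)$ and $W(s)=\sum_{k<K}\alpha_kw_k(s)$. Suppose optimal actions do not leave $\mathcal D$, $R_0(\kappa,\beta)<\infty$, and $W(s)\le\kappa f_s(U(s))$ on $\mathcal D$. Then, for every $t$,*

$$
\sum_{s\in\mathcal D_t}U(s)\le R_{t+1},\qquad\sum_{s\in\mathcal D_t}\big(U(s)+W(s)\big)\le R_t .
$$

*Proof.* Use backward induction. At the last stage $U=0$. At an earlier stage, the probability of entering $s'$ through an optimal action from $\mathcal D_t$ is at most $\pi^k(s')$, and it is zero outside $\mathcal D_{t+1}$. Thus (13) gives

$$
\sum_{s\in\mathcal D_t}u_k(s)\le\sum_{s'\in\mathcal D_{t+1}}\pi^k(s')e^k(s')=\sum_{s'\in\mathcal D_{t+1}}\big(u_k(s')+w_k(s')\big).
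$$

The induction hypothesis yields the first inequality.

At a decision state, $f_s(U)=m\sum_{j\ge1}\beta^je^{jU/m}/j$, so every $f_s$ is convex and nondecreasing. On the simplex $\{U\ge0,\ \sum_sU(s)\le R_{t+1}\}$, the sum $\sum_sf_s(U(s))$ is therefore maximized by assigning all of $R_{t+1}$ to one state. By (5), this gives the second inequality. ∎

*Proof of Theorem 1.* Lemma 1 with $n_k=0$ gives $W(s)\le\kappa f_s(U(s))$ at decision states, the case $f_s(U(s))=\infty$ being trivial. At idle states $W=0$. Lemma 2 with $\alpha_k=1$ and $t=0$ proves (6).

Next take $\mathcal G=\{a\}$ for one optimal action at $s\in\mathcal D_t$. This can only decrease $u_k$, so $U\le R_{t+1}$ still holds. Lemma 1 gives $p^K(a\mid s)\ge\underline p(s)$.

By (14) and (6), the increments of $p^k$ are absolutely summable. So $p^k$ converges, and its limit is optimal.

As observed in [1], the costs decrease. Indeed,

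$$
\sum_ap^{k+1}(a\mid s)Q^k(s,a)=V^k(s)-\frac{\pi^k(s)}{m(s)}\operatorname{Var}_{a\sim p^k(\cdot\mid s)}Q^k(s,a),
$$

and backward induction gives $V^{k+1}\le V^k$. With (6), this proves the first bound in (7).

Finally, let $\mathcal G$ contain all optimal actions. Then $w_k\ge\Delta\pi^k(s)b_k$, so (16) implies

$$
b_{k+1}\le b_k\exp\Big(\frac{u_k-\Delta\pi^k(s)x_k}{m}\Big). \tag{17}
$$

A decision state reachable by optimal actions lies on one of the paths defining $q$, so $\pi^k(s)x_k\ge q$. At such a state,

$$
b_k\le\beta(s)e^{R_{t+1}/m}e^{-k\Delta q/m}\le e^{-k\Delta q/\overline m}.
$$

The first nonoptimal action of a path is taken at such a state. A union bound over the stages in (15) completes (7). ∎

## Appendix B: Proof of Theorem 2

The upper bound is Theorem 1, and the equivalence with (9) is (5) at $t=0$. For the lower bound we make each stage learn only after the later stages have almost finished.

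*Construction.* Let $\bar s_t\in\mathcal D_t$ attain the maximum in (5) for $\kappa=1$, with an arbitrary choice if $R_{t+1}=\infty$. Marked and idle actions are free. Unmarked actions at stage $t$ cost $\Delta_t>0$. For $t<T-1$, the marked action at $\bar s_t$ leads to a uniformly random state of $\mathcal D_{t+1}$, and every other action leads to the next idle state. A path pays at most one $\Delta_t$, and $V^*=0$. The MDP belongs to $\mathcal M(C)$ if all $\Delta_t<C$.

For a sequence $z_k\in[0,1]$, the *subsystem at $t$ with inflow $z$* is iteration (3) on the decision states of stages $t,\dots,T-1$, with $\pi^k(s)=z_k/|\mathcal D_t|$ on $\mathcal D_t$. Later visit probabilities are generated from these. Put $E_t^k=\sum_{s\in\mathcal D_t}\pi^k(s)V^k(s)$ and $E_T^k=0$.

**Lemma 3.** *For every real $v<R_t(1,\beta)$ and every $c\in(0,C]$, there are $\Delta_t,\dots,\Delta_{T-1}\in(0,c)$ and $L\in[0,\infty)$ such that, for every inflow and every $K$,*

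$$
\sum_{k<K}z_k\ge L\quad\Longrightarrow\quad\sum_{k<K}E_t^k\ge v .
$$

*Proof.* For $t=T$ take $L=0$. Assume the claim for $t+1$. Since $R_t>0$, we may take $v>0$. Write $m=m(\bar s_t)$.

*Choice of constants.* For $v'<R_{t+1}$ and $\varepsilon\in(0,1/2]$, put

$$
\bar x=1-\beta(\bar s_t)\exp\Big(\frac{(1-\varepsilon)v'-\varepsilon}{m}\Big).
$$

Choose $v'$ and $\varepsilon$ so that either $\bar x\le0$ or

$$
v'+m\ln\frac{1-\varepsilon}{\bar x}+\sum_{s\in\mathcal D_t\setminus\{\bar s_t\}}m(s)\ln\frac{1-\varepsilon}{1-\beta(s)}\ge v. \tag{18}
$$

This is possible: if $\bar x$ stays positive as $v'\uparrow R_{t+1}$ and $\varepsilon\downarrow0$, the left side tends to $R_t$. Apply the induction hypothesis to $v'$ and $c'=\min\{c,\varepsilon m\}$, obtaining the later costs and a constant $L'$. Then choose

$$
0<\Delta_t<\min\Big\{c',\frac{\varepsilon}{2(L'+1)}\Big\}.
$$

*Decline of the marked action at $\bar s_t$.* Let $d_k=z_k/|\mathcal D_t|$. The next subsystem has inflow $z_k'=d_kx_k(\bar s_t)$. On $\mathcal D_t$ we have $w_k(s)=\Delta_td_kb_k(s)$. Also $u_k(\bar s_t)=E_{t+1}^k$, and $u_k=0$ at the other states. At $\bar s_t$, equation (16) becomes

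$$
b_{k+1}=b_k(1+y_k),\qquad y_k=\frac{E_{t+1}^k-\Delta_tz_k'}{m},\qquad|y_k|\le\varepsilon. \tag{19}
$$

Suppose there is a first index $K_1$ with $\sum_{k<K_1}z_k'\ge L'$. This sum is at most $L'+1$, and $\sum_{k<K_1}E_{t+1}^k\ge v'$. Using $\ln(1+y_k)\ge y_k-\varepsilon|y_k|$, we obtain

$$
m\ln\frac{b_{K_1}}{b_0}\ge(1-\varepsilon)v'-2\Delta_t(L'+1),\qquad\text{so}\qquad b_{K_1}\ge1-\bar x. \tag{20}
$$

*Cost of recovery.* Put $M=v/\Delta_t$ and $L=|\mathcal D_t|(L'+1+M+M/\varepsilon)$. Suppose that $\sum_{k<K}z_k\ge L$ but $\sum_{k<K}E_t^k<v$. Then $\sum_{k<K}d_kb_k(s)<M$ for every $s\in\mathcal D_t$.

Since $z_k'=d_k-d_kb_k(\bar s_t)$, the index $K_1\le K$ exists, and $\sum_{k<K_1}d_k\le L'+1+M$. Thus $\sum_{K_1\le k<K}d_k\ge M/\varepsilon$. Each $s\in\mathcal D_t$ therefore has $x_k(s)>1-\varepsilon$ at some $k\in[K_1,K)$.

By (20), $0<x_{K_1}(\bar s_t)\le\bar x$, so (18) holds. Equation (16) gives $x_{k+1}(s)\le x_k(s)e^{w_k(s)/m(s)}$. Apply this from time $K_1$ at $\bar s_t$, and from time $0$ at the other states. It shows that $\sum_s\sum_{k<K}w_k(s)$ is at least the sum of the logarithmic terms in (18). Adding $\sum_{k<K}u_k(\bar s_t)\ge v'$ gives $\sum_{k<K}E_t^k\ge v$, a contradiction. ∎

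*Proof of Theorem 2.* Lemma 3 with $t=0$ and $z_k=1$ gives the lower bound in (8).

If (9) is strictly reversed, choose $v'<R_1$ and $\varepsilon$ at $t=0$ so that $\bar x<0$, and choose the costs as above. Then (20) would give $b_{K_1}>1$, so $K_1$ does not exist. Hence $\sum_kx_k(s_0)\le L'$, and $x_k(s_0)\to0$. ∎

## Appendix C: Proof of Theorem 3

Write $\mathbb E_k$ for expectation given the first $k$ batches. We use the following standard facts [20], [21].

- A nonnegative supermartingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$ (Ville).
- A martingale satisfies $\Pr(\sup_k|M_k|>a)\le a^{-2}\sup_k\mathbb E|M_k|^2$ (Doob).
- A real martingale with bounded increments satisfies $M_k/k\to0$ almost surely. Almost surely, it either converges or is unbounded both above and below.
- A centered variable $X$ in an interval of length $C$ satisfies $\mathbb Ee^{\tau X}\le e^{\tau^2C^2/8}$ (Hoeffding).

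Fix a decision state $s\in\mathcal D_t$, and let $\mathcal G$ contain all its optimal actions. For one path put

$$
X^\omega=\mathbf 1\{s_t^\omega=s\}\big(\mathbf 1\{a_t^\omega\in\mathcal G\}-x_k\big)Y_t^\omega .
$$

Then $X^\omega\in[-x_kC,\,b_kC]$ and $\mathbb E_k(X^\omega)^2\le C^2\pi^k(s)x_kb_k$. Update (10) gives

$$
x_{k+1}=x_k+\alpha_k\frac{x_kw_k-b_ku_k}{m}+\xi_k,\qquad\xi_k=\frac{\alpha_k}{mN_k}\sum_\omega(X^\omega-\mathbb E_kX^\omega). \tag{21}
$$

*Cumulative error in (i).* Since $w_k\ge\Delta\pi^k(s)b_k$,

$$
\mathbb E_k\xi_k^2\le\frac{C^2x_kw_k}{\Delta m^2N}.
$$

Write (21) in the form of Lemma 1, with $(1-\epsilon)w_k$ in place of $w_k$ and $n_k=\xi_k+\epsilon x_kw_k/m$. The weight $g_k=1/\Phi_{k+1}\in(0,1]$ is determined before batch $k$ is drawn.

Let $\tau=\epsilon N\Delta m/C^2\le Nm/C$. The $N$ summands of $\tau g_k\xi_k$ are conditionally independent, centered and at most $1$ in absolute value. From $e^z\le1+z+z^2$ for $|z|\le1$,

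$$
\mathbb E_ke^{-\tau g_k\xi_k}\le\exp\big(\tau^2g_k^2\,\mathbb E_k\xi_k^2\big)\le\exp\big(\tau g_k\epsilon x_kw_k/m\big).
$$

Thus $\exp(-\tau\sum_{k<K}g_kn_k)$ is a supermartingale. Except with probability $e^{-\tau\zeta}$, we have $\sum_{k<K}g_kn_k\ge-\zeta$ for all $K$.

Let $\Omega$ be the intersection of these events over $s$. On $\Omega$, Lemma 1 applies with $\beta(s)+\zeta$, and Lemma 2 then applies with $\kappa/(1-\epsilon)$. This gives the bound $\widehat R$. It also gives $x_k(s)\ge\underline p(s)$, computed with these parameters.

*Cumulative error in (ii).* Use Lemma 1 with $\alpha_ku_k$, $\alpha_kw_k$ and $n_k=\xi_k$. Hoeffding's bound gives

$$
\mathbb E_ke^{-\tau g_k\xi_k}\le\exp\Big(\frac{\tau^2\alpha_k^2C^2}{8m^2N_k}\Big).
$$

Take $\tau=4\zeta m^2/(C^2\nu)$. By Ville's inequality, $\sum_{k<K}g_k\xi_k\ge-\zeta$ for all $K$, except with probability $e^{-2\zeta^2m^2/(C^2\nu)}$. A union bound and Lemmas 1 and 2 finish as before.

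*Convergence of the policies.* On either good event, (14) makes the conditional mean increments of each $p^k(a\mid s)$ absolutely summable. Its martingale part has bounded increments and is bounded on that event, so it converges there almost surely. Hence $p^k\to p^\infty$. Since $\sum_k\alpha_k=\infty$, the cumulative bound forces $J(p^\infty)=J^*$.

*Geometric rate in (i).* Let $\eta>0$ be the smallest possible value of $Y_t^\omega$, divided by $\overline mN$. Consider a pair with $\pi^\infty(s)>0$ and $p^\infty(a\mid s)=0$.

Whenever this pair is sampled, (10) gives $p^{k+1}(a\mid s)\ge\eta$. It is therefore sampled only finitely often. Afterward its probability never increases, and each batch visiting $s$ multiplies it by at most $1-\eta$. By the martingale strong law, the first path of a batch visits $s$ with limiting frequency $\pi^\infty(s)>0$. So $p^k(a\mid s)\to0$ geometrically.

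A path avoiding all such pairs has positive probability under the optimal policy $p^\infty$, so it uses only optimal actions. By (15), $J^k-J^*\to0$ geometrically.

For (11), note that (17) holds with $\mathbb E_kb_{k+1}$ on its left side. Hence

$$
Z_k=b_k\exp\Big(\frac1m\sum_{j<k}\big(\Delta\pi^j(s)x_j-u_j\big)\Big)
$$

is a nonnegative supermartingale with $Z_0\le\beta(s)$. Let $s$ be reachable by optimal actions. With unique optimal actions, on $\Omega$ we have $\pi^j(s)x_j\ge\hat q$ and $\exp(\sum_ju_j/m)\le1/(\beta(s)+\zeta)$. Therefore $\mathbb E[b_k\mathbf 1_\Omega]\le e^{-k\Delta\hat q/\overline m}$. Summing over these states in (15) gives (11).

*Part (iii).* Take the failing MDP of Appendix B, with its constants $L'$ and $\bar x<0$. Let $\theta^k$ collect $b_k(s_0)$ and the rows of all later decision states. Put $z_k=\alpha_kx_k(s_0)$.

The visit probabilities of the later decision states are proportional to $x_k(s_0)$. Together with (19), this shows that

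$$
\theta^{k+1}=\theta^k+z_kF(\theta^k)+\chi_k,
$$

where $F$ is a fixed polynomial map and $\mathbb E_k\chi_k=0$. Each coordinate's one-path increment has second moment at most a constant times $x_k(s_0)$. Hence $\mathbb E_k|\chi_k|^2\le c_1z_k\alpha_k/N_k$ for a constant $c_1$.

Using the same random $z_k$, define $\tilde\theta^{k+1}=\tilde\theta^k+z_kF(\tilde\theta^k)$ with $\tilde\theta^0=\theta^0$. Its later rows form the subsystem at stage $1$ with inflow $z$, and its first coordinate $\tilde b_k$ obeys (19).

Let $K_1$ be the first index with $\sum_{k<K_1}z_k\ge L'$. The derivation of (20) holds for every inflow and did not use $b_k\le1$. So on $\{K_1<\infty\}$ we have $\tilde b_{K_1}\ge1+|\bar x|$, whereas $b_{K_1}\le1$.

Up to time $K_1$ we have $0<\tilde b_k\le e^{L'+1}$. Both sequences thus stay in a fixed compact set, on which $F$ has a Lipschitz constant $\Lambda$. On $\{K_1<\infty\}$, the discrete Gronwall inequality gives

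$$
|\bar x|\le|\theta^{K_1}-\tilde\theta^{K_1}|\le e^{\Lambda(L'+1)}\max_{k\le K_1}\Big|\sum_{j<k}\chi_j\Big| .
$$

The martingale $\sum_{j<k}\chi_j$, stopped at $K_1$, has second moment at most $c_1(L'+1)\sup_k\alpha_k/N_k$. Doob's inequality yields $\Pr(K_1<\infty)\le c_0\sup_k\alpha_k/N_k$.

If $K_1=\infty$, then $\sum_k\alpha_kx_k(s_0)<\infty$. Hence $\liminf_kx_k(s_0)=0$ and $\limsup_k(J^k-J^*)\ge\Delta_0>0$. ∎

## Appendix D: Proofs for Section IV

*Corollary 1(i).* Put $m_t=\underline m\rho^{T-1-t}$ and $\varepsilon=1/(1+h)$. We show backward that $R_{t+1}\le(1-\varepsilon)\ell m_t$, which is clear for $t=T-1$. Since $\beta=e^{-\ell}$, this inequality and concavity give

$$
1-\beta e^{R_{t+1}/m_t}\ge1-e^{-\varepsilon\ell}\ge\varepsilon(1-e^{-\ell})=\varepsilon/A .
$$

Thus (5) gives $R_t\le m_t[(1-\varepsilon)\ell+\kappa H]$. By (12), this is at most $(1-\varepsilon)\ell\rho m_t$, which closes the induction. Both claims follow.

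*Corollary 1(ii).* Here $R_1(1,\beta)\ge m_1h$, so $\rho<h/\ell$ strictly reverses (9).

For arbitrary scales, convergence throughout $\mathcal M(C)$ requires $R_1\le\ell\,m(s_0)$, by Theorem 2. In particular $R_1$ is finite, which forces $m(s)\ge R_{t+1}/\ell$ at every decision state of every stage $t\ge1$. Hence

$$
R_{T-1}\ge Ch,\qquad R_t\ge\frac h\ell R_{t+1}\quad(t\ge1),\qquad R_0\ge\frac{\ln A}{\ell}R_1 .
$$

Multiply these inequalities and apply (8). ∎

*Corollary 2.* Let $Z_t=e^{-R_t/m}\le1$, and let $B_t$ be the contribution of stage $t$ to $B$. If $Z_{t+1}>\kappa B_t$, then (5) and Bernoulli's inequality give

$$
Z_t\ge Z_{t+1}\prod_s\Big(1-\frac{\beta(s)}{Z_{t+1}}\Big)^\kappa\ge Z_{t+1}-\kappa B_t,
$$

with the product over the decision states of $\mathcal D_t$. Induction yields $Z_0\ge1-\kappa B$.

With $\kappa=1$ and one decision state per stage, $Z_t=\max\{Z_{t+1}-B_t,0\}$ exactly. If $B>1$, then $Z_1<\beta(s_0)$, which strictly reverses (9). ∎

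*Proposition 1.* Take $\mathcal G$ to be one optimal action at each state, and put $E_k=\pi^k(s)e^k(s)$. Both $E_k$ and $u_k/x_k$ are at most $C$. At a decision state, (16) gives

$$
\frac{x_{k+1}}{x_k}=1+\frac{E_k-u_k/x_k}{m}\ge\Big(1+\frac{E_k}m\Big)\Big(1-\frac{u_k}{mx_k}\Big).
$$

Take logarithms, sum, and use $x_K\le1$:

$$
\sum_{k<K}E_k\le(m+C)\ln A+\frac{m+C}{m-C}\sum_{k<K}\frac{u_k}{x_k}.
$$

At an idle state $E_k=u_k/x_k$. By (13) and coverage, for $t<T-1$,

$$
\sum_{s\in\mathcal S_t}\frac{u_k(s)}{x_k(s)}\le\max_{s'\in\mathcal S_{t+1}}e^k(s')\le\frac1\mu\sum_{s'\in\mathcal S_{t+1}}E_k(s').
$$

So $X_t=\sum_{k<K}\sum_{s\in\mathcal S_t}E_k(s)$ satisfies $X_t\le\frac32\overline mh+\frac3\mu X_{t+1}$, with $X_T=0$. Summing the geometric series gives the stated bound, and (14) gives convergence. ∎
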